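\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\def\cX{{\mathcal X}}
\def\cE{{\mathcal E}}
\def\cI{{\mathcal I}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\sL{\mathscr{L}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\eps{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}

\title{Exact Simulation of Markov Perfect Equilibria\\ in Smooth Games without Pivotal Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
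\maketitle

\begin{abstract}
\noindent
We consider symmetric continuous-time games with $N+1$ players, $d$ states and a finite horizon. The Hamiltonian and the terminal cost are smooth, the optimal controls are bounded away from zero, and players interact through finitely many averages. We prove that if no player can change the equilibrium control of another by more than $O(1/N)$, then the Markov perfect equilibrium can be played exactly, at an expected cost per decision that is bounded independently of $N$ and $d$. Cost is counted in real-number operations and calls to the data. A whole equilibrium trajectory is thus sampled without error in expected time $O(N)$. The condition is also necessary. It holds for separable Lasry-Lions monotone games on every horizon, and for a fixed game it is equivalent to classical solvability of the master equation.
\end{abstract}

\section{Introduction}

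A symmetric continuous-time game with finitely many players, finitely many states and strongly convex costs has a unique \emph{Markov perfect equilibrium} (MPE). This was shown by Gomes, Mohr and Souza~\cite{GMS}, who characterize it by a system of ordinary differential equations. Following H\"ofer, Lauri\`ere, Soner and Yan~\cite{HLSY}, we call this system the \emph{Nash-Lasry-Lions (NLL) equation}. These authors prove that iterated best responses converge to its solution without any monotonicity condition.

With $N+1$ players and $d$ states, the NLL equation has $d\binom{N+d-1}{N}$ unknowns. Each best response is a table of the same size, and the constants in~\cite{HLSY} depend on $N$ and $d$. For larger models, that paper replaces the table by a neural network trained on simulated trajectories, for which no bound on the cost is given. The obstacle is an old one in economics. The stochastic algorithm of Pakes and McGuire~\cite{PM} and the continuous-time formulation of Doraszelski and Judd~\cite{DJ} were both designed to soften it.

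The usual way around it is to change the problem. Mean-field games~\cite{HMC,LL} replace the opponents by a continuum. When the \emph{master equation} has a classical solution, the resulting error in the value function is of order $1/N$; see~\cite{CDLL}, and~\cite{BC,CP} for finite state spaces. Non-asymptotic versions for diffusions are in~\cite{CJR}. For a given $N$, this error cannot be reduced by further computation. Monte Carlo methods offer another route. Sparse sampling~\cite{KMS} gives approximate equilibria of discrete-time games with a fixed number of players, at a cost independent of the number of states. Branching processes~\cite{HOTTW} and multilevel Picard iterations~\cite{EHJK} treat high-dimensional semilinear equations over a given Markov process. In the NLL equation, however, the motion of all $N$ opponents depends on the unknown, and the Lipschitz constant of the nonlinearity is of order $N$.

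In this work, we show that for a large class of games neither the table nor an approximation is needed. To play the equilibrium, a player does not have to know its jump rate. It only has to toss a coin whose bias is proportional to that rate. We construct such a coin, with exactly the right bias, from the states of a few randomly chosen opponents and a bounded expected amount of computation. The relevant quantity is the \emph{influence} $L_N$, which is $N$ times the largest change in one player's equilibrium control that a move of another player can cause.

All our results are for games that satisfy Assumption~\ref{asm}: the Hamiltonian and the terminal cost are smooth, the optimal controls are bounded away from zero, and the interaction is through finitely many averages. Running times refer to a real-number model of computation. Our contributions are the following.
\begin{itemize}
\item If $L_N\le L$, then one equilibrium decision can be sampled exactly in expected time bounded independently of $N$ and $d$, and so can a bounded unbiased estimate of the value function. An exact equilibrium trajectory takes expected time $O(N)$. Conversely, decisions in bounded expected time force $L_N$ to be bounded (Theorem~\ref{thm:main}).
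\item The influence is bounded independently of $N$ and $d$ for separable Lasry-Lions monotone games, whatever the horizon and the strength of the coupling. The same holds on short horizons without monotonicity (Theorem~\ref{thm:monotone}).
\item For a fixed game, exact decisions can be made in expected time bounded in $N$ if and only if the master equation has a classical solution (Theorem~\ref{thm:master}).
\end{itemize}
The constants are very large, so these are results on complexity and not a practical numerical method.

The algorithm is an infinite Picard iteration, evaluated only where it is needed. On a short time interval it terminates, because only finitely many opponents matter for a given decision. This step uses the clan-of-ancestors idea from perfect simulation~\cite{FFG}. On longer intervals the bound on the number of relevant opponents explodes, even if the game is monotone. The main new ingredient, Proposition~\ref{prop:reduce}, removes this obstruction. It turns a sampler that inspects many players into one with exactly the same mean that inspects few, where ``few'' depends only on the smoothness of the function being sampled. We can then move backward in time in steps of a fixed length, as is done for the master equation in~\cite{CCD}.

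Sampling a function of an unknown mean is the Bernoulli factory problem~\cite{KO,NP,HNP,Hub}. Our Lemma~\ref{lem:factory} is a non-adaptive factory. It combines iterated bootstrap bias correction~\cite{HM,JH} with the random truncation of~\cite{McL,RG}. Factories are connected with branching duals of nonlinear equations in~\cite{KLS}, and expansions related to Lemma~\ref{lem:bernstein} appear in~\cite{CST}. Our treatment of monotone games follows the duality argument of~\cite{LL} and the comparison argument of~\cite{CDLL}, with constants that do not depend on $d$.

Section~\ref{sec:game} describes the game and Section~\ref{sec:results} states the results. Section~\ref{sec:estimates} collects estimates for the NLL equation. Section~\ref{sec:polls} develops the sampling tools, and Section~\ref{sec:algorithm} gives the algorithm and proves the main theorem. Section~\ref{sec:influence} bounds the influence, and Section~\ref{sec:examples} discusses examples.
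\vspace{5pt}

\textbf{Notation.} The states are $\cX=\{1,\ldots,d\}$, the set of probability vectors on $\cX$ is $\Sigma$, and $e_x$ is the unit mass at $x$. Players are labelled $0,\ldots,N$, with $N\ge1$. For a \emph{configuration} $\bx=(x_0,\ldots,x_N)\in\cX^{N+1}$, we write $\bx^{j,y}$ for the configuration in which $x_j$ is replaced by $y$, and
$$
\mu^i(\bx):=\frac1N\sum_{j\ne i}e_{x_j},\qquad
\Delta_{j,y}\varphi(\bx):=\varphi(\bx^{j,y})-\varphi(\bx).
$$
The symbol $|\cdot|$ denotes the maximum norm over all free indices and arguments except time, and $|\cdot|_1$ is the $\ell^1$ norm. The cardinality of a set $S$ is $\#S$.

\section{Finite-player game}
\label{sec:game}

\subsection{Dynamics}

We fix a stochastic matrix $q$ on $\cX$. Player $j$ chooses feedback controls $\alpha_{j,y}(t,\bx)\ge0$, continuous in $t\in[0,T]$, and jumps to $y$ at rate
$$
q(x_j,y)\,\alpha_{j,y}(t,\bx).
$$
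A jump to the current state has no effect. Players interact through $d_0$ averages. For a given kernel $F:\cX\times\cX\to[-1,1]^{d_0}$, these are
$$
z(x,\mu):=\sum_{x'}F(x,x')\mu_{x'},\qquad z^i(\bx):=z(x_i,\mu^i(\bx)).
$$
Since $F$ depends on the observer's state, the case $d_0=1$ already covers every bounded pairwise interaction.

\subsection{Control problem of a player}

A player in state $x$ who faces the distribution $\mu$ and uses the controls $a=(a_y)_y$ has the running and terminal costs
$$
\ell(x,\mu,a)=\sum_y q(x,y)\,\ell_{xy}(z(x,\mu),a_y),\qquad g(x,\mu)=G_x(z(x,\mu)),
$$
and minimizes the expected total cost. Each $\ell_{xy}(z,\cdot):[0,\infty)\to\R\cup\{+\infty\}$ is proper, lower semicontinuous, superlinear, convex, and strictly convex where it is finite. Hence
$$
h_{xy}(z,p):=\min_{a\ge0}\ \{\ell_{xy}(z,a)+ap\}
$$
is concave and non-decreasing in $p$, and the unique minimizer is $\partial_ph_{xy}(z,p)$. The following is assumed throughout.

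\begin{Asm}\label{asm}
There are constants $R\ge1$, $\Lambda\ge2$ and $c_0,c_1,\ldots>0$ such that, with $Q:=[-1,1]^{d_0}\times[-4R,4R]$:
\begin{enumerate}[(i)]
\item $\sup_{x,z}|G_x(z)|+T\sup_{x,y,z}|h_{xy}(z,0)|\le R$;
\item all $h_{xy}$ are smooth on $Q$, all $G_x$ are smooth on $[-1,1]^{d_0}$, and their partial derivatives of order at most $m$ are bounded by $c_m$;
\item $1/\Lambda\le\partial_ph_{xy}\le\Lambda/2$ on $Q$.
\end{enumerate}
\end{Asm}

We call $T,d_0,R,\Lambda$ and $(c_m)$ the \emph{parameters}. Only finitely many of the $c_m$ are used. Unless stated otherwise, constants depend on the parameters but not on $N$, on $d$, or on the particular game.

\subsection{Markov perfect equilibria and the NLL equation}

For a family $w=(w^0,\ldots,w^N)$ of functions of $\bx$, set
\begin{align*}
H^i[w]&:=\sum_y q(x_i,y)\,h_{x_iy}(z^i,\Delta_{i,y}w^i),\qquad
a_{j,y}[w]:=\partial_ph_{x_jy}(z^j,\Delta_{j,y}w^j),\\
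\sL^i[w]\varphi&:=\sum_{j\ne i}\sum_y q(x_j,y)\,a_{j,y}[w]\,\Delta_{j,y}\varphi .
\end{align*}
An MPE is a profile of feedback controls in which each player's control is optimal against the others from every $(t,\bx)$. By dynamic programming~\cite{GMS,HLSY}, the MPE are given by $\alpha_{j,y}(t,\cdot)=a_{j,y}[v(t)]$, where
\begin{equation}\label{eq:NLL}\tag{$N$-NLL}
-\dot v^i=H^i[v]+\sL^i[v]v^i,\qquad v^i(T,\bx)=g(x_i,\mu^i(\bx)).
\end{equation}
As $h$ is non-decreasing in $p$, the maximum principle gives $|v|\le R$. The right-hand side is smooth for $|v|\le2R$, so there is exactly one solution. By uniqueness, $v^i(t,\bx)$ is a function of $(t,x_i,\mu^i(\bx))$ that is the same for all $i$. From now on, $v$ and $\alpha$ denote this solution and its controls.

\begin{Def}
The \emph{influence} of the game with $N+1$ players is
$$
L_N:=N\max\big\{|\Delta_{l,y'}\alpha_{j,y}(t,\bx)|\ :\ l\ne j,\ \ y,y'\in\cX,\ \ t\in[0,T],\ \ \bx\in\cX^{N+1}\big\}.
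$$
\end{Def}

The mean-field counterpart of \eqref{eq:NLL} is the master equation for $U_x=U(t,x,\mu)$,
\begin{equation}\label{eq:master}
\begin{aligned}
-\partial_tU_x={}&\sum_yq(x,y)\,h_{xy}(z(x,\mu),U_y-U_x)\\
&+\sum_{x',y}\mu_{x'}\,q(x',y)\,\partial_ph_{x'y}(z(x',\mu),U_y-U_{x'})\,DU_x[e_y-e_{x'}],
\end{aligned}
\end{equation}
with $U(T)=g$, where $D$ is the derivative in $\mu$. A solution is \emph{classical} if $U$, $\partial_tU$, $DU$ and $D^2U$ are continuous on $[0,T]\times\cX\times\Sigma$.

\section{Exact simulation}
\label{sec:results}

We count one unit of time for each of the following:
\begin{itemize}
\item an arithmetic operation or comparison of real numbers, or an access to a table;
\item a draw of a uniform or exponential variable, or a draw from $q(x,\cdot)$;
\item an evaluation of $F$, $G$, $h$ or $\partial_ph$;
\item reading the state of one player.
\end{itemize}
In particular, an algorithm need not read the whole configuration. Our main result is the following.

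\begin{Thm}\label{thm:main}
Fix the parameters and $L>0$. There are a constant $C$ and randomized algorithms with the following properties, for all $N$ and $d$ and for every game that satisfies Assumption~\ref{asm} and $L_N\le L$.
\begin{enumerate}[(i)]
\item Given $(t,i,\bx)$, the first returns a number in $[-2R,2R]$ whose mean is $v^i(t,\bx)$, in expected time at most $C$.
\item Given $(t,j,y,\bx)$, the second returns a Bernoulli variable whose mean is $\alpha_{j,y}(t,\bx)/\Lambda$, in expected time at most $C$.
\item Given an initial configuration, the third returns a path of all players on $[0,T]$ whose law is that of the MPE, in expected time at most $CN$.
\end{enumerate}
Conversely, suppose that some algorithm returns the Bernoulli variable in (ii) and, on every input, reads the states of at most $M$ other players on average. Then $L_N\le4\Lambda M$.
\end{Thm}

Part (ii) is all that is needed to play. At the rings of a Poisson clock of rate $\Lambda$, player $j$ draws $y$ from $q(x_j,\cdot)$ and moves there if the Bernoulli variable equals one. By (i) and Hoeffding's inequality, $v^i(t,\bx)$ can also be computed to accuracy $\eps$, with probability $0.99$, in expected time $C\eps^{-2}$. This remains true for $\eps$ far below $1/N$.

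We call the game \emph{separable and monotone} if $h_{xy}(z,p)=h^0_{xy}(p)+f_x(z)$ and both $f(x,\mu):=f_x(z(x,\mu))$ and $g$ satisfy the Lasry-Lions condition
$$
\sum_x\big(\phi(x,\mu)-\phi(x,\nu)\big)(\mu_x-\nu_x)\ge0,\qquad \mu,\nu\in\Sigma,\quad\phi\in\{f,g\}.
$$

\begin{Thm}\label{thm:monotone}
Let Assumption~\ref{asm} hold. Suppose that either
\begin{enumerate}[(a)]
\item the game is separable and monotone, or
\item $T\le T_0$, where $T_0>0$ depends only on the other parameters.
\end{enumerate}
Then $L_N\le L$ for all $N$, where $L$ depends only on the parameters.
\end{Thm}

\begin{Thm}\label{thm:master}
For fixed $d$ and fixed data satisfying Assumption~\ref{asm}, the following are equivalent.
\begin{enumerate}[(a)]
\item The master equation \eqref{eq:master} has a classical solution on $[0,T]$.
\item $\sup_NL_N<\infty$.
\item The Bernoulli variable in Theorem~\ref{thm:main}(ii) can be sampled in expected time bounded uniformly in $N$ and in the input.
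\end{enumerate}
\end{Thm}

Bounded influence also makes the Picard algorithm of~\cite{HLSY} converge at a rate free of $N$ and $d$. Let $v^{(1)}$ be the value of the best response to an arbitrary common control, and let $v^{(n+1)}$ be the value of the best response to $a[v^{(n)}]$.

\begin{Prop}\label{prop:picard}
If Assumption~\ref{asm} holds and $L_N\le L$, then $\sup_t|v^{(n+1)}(t)-v(t)|\le2R\,C^n/n!$, where $C$ depends only on the parameters and $L$.
\end{Prop}

\begin{Rmk}
Assumption~\ref{asm} is more restrictive than the strong convexity assumed in~\cite{HLSY}. It admits logit and entropic costs. It excludes the cost $a^2/2$ on $[0,\infty)$, whose minimizer $\max\{-p,0\}$ is neither smooth nor positive.
\end{Rmk}

\section{Estimates}
\label{sec:estimates}

We use two elementary facts. First, if $\varphi$ is Lipschitz in time and $-\dot\varphi=\sL\varphi+\psi$ for a time-dependent Markov generator $\sL$, then
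\begin{equation}\label{eq:max}
|\varphi(t)|\le|\varphi(t_1)|+\int_t^{t_1}|\psi(s)|\,\d s,\qquad t\le t_1.
\end{equation}
Second, since $q$ is stochastic, for $|w|,|w'|\le2R$ we have
\begin{equation}\label{eq:lip}
|H^i[w]-H^i[w']|+|(\sL^i[w]-\sL^i[w'])\varphi|\le C\Big(1+N\max_{j\ne i,\,y}|\Delta_{j,y}\varphi|\Big)|w-w'|.
\end{equation}

\subsection{Higher differences}

Let $J$ be a set of players, each with a target state $y_j$. Write $\Delta_J:=\prod_{j\in J}\Delta_{j,y_j}$. For $I\subset J$, let $\bx^I$ be the configuration in which the players of $I$ have been moved to their targets. Define
$$
D_m(t):=N^m\max_{\#J=m,\ i\notin J}|\Delta_Jv^i(t)|,\qquad
A_m(t):=N^m\max_{\#J=m,\ j\notin J}|\Delta_J\alpha_{j,y}(t)|.
$$
The maxima also run over all states and targets, and are zero if $m>N$. Thus $A_0\le\Lambda$ and $L_N=\max_tA_1(t)$.

\begin{Lem}\label{lem:higher}
We have $A_1\le C(1+D_1)$. If $L_N\le L$, then for each $m$ the function $D_m$ is bounded by a constant that depends only on $m$, $L$ and the parameters.
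\end{Lem}

\begin{proof}
Fix $m\ge1$, a set $J$ with $\#J=m$, and $i\notin J$. In Steps 1 and 2, the constant $C$ may depend on $m$ and on bounds for $D_1,\ldots,D_{m-1}$, but not otherwise on $T$.
\vspace{5pt}

\noindent\emph{Step 1.} Let $u=(z^i,\Delta_{i,y}v^i)$. For non-empty $I\subset J$ we have $|\Delta_Iu|\le2(1+D_{\#I})N^{-\#I}$. Let $\tilde u:[0,1]^J\to Q$ be the multi-affine function whose values at the vertices are the $u(\bx^I)$. For a smooth function $\chi$ on $Q$, the chain rule gives
$$
\Delta_J(\chi\circ u)(\bx)=\int_{[0,1]^J}\ \sum_{\{I_1,\ldots,I_k\}}D^k\chi(\tilde u)\,[\partial_{I_1}\tilde u,\ldots,\partial_{I_k}\tilde u],
$$
where the sum is over the partitions of $J$. Each mixed derivative $\partial_I\tilde u$ is an average of values of $\Delta_Iu$, and only the partition $\{J\}$ involves $D_m$. Taking $\chi=\partial_ph_{x_iy}$, $h_{x_iy}$ and $G_{x_i}$ in turn, we find
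\begin{equation}\label{eq:chain}
A_m\le C(1+D_m),\qquad N^m|\Delta_JH^i[v]|\le C(1+D_m),\qquad D_m(T)\le C.
\end{equation}
For $m=1$ this contains the first claim.
\vspace{5pt}

\noindent\emph{Step 2.} Write $\sL^i[v]v^i=\sum_{j\ne i}W_j$ with $W_j=\sum_yq(x_j,y)\alpha_{j,y}\Delta_{j,y}v^i$. For $j\notin J$, the discrete Leibniz rule reads
$$
\Delta_JW_j(\bx)=\sum_yq(x_j,y)\sum_{I\subset J}\Delta_I\alpha_{j,y}(\bx)\ \Delta_{J\setminus I}\Delta_{j,y}v^i(\bx^I).
$$
The terms with $I=\emptyset$, summed over $j\notin J\cup\{i\}$, form a Markov generator applied to $\Delta_Jv^i$. A term with $\#I=l\ge1$ is at most $A_lD_{m-l+1}N^{-m-1}$, and there are at most $N$ values of $j$.

For each of the $m$ players $j\in J$, the quantity $\Delta_JW_j$ is a difference of two values of $\Delta_{J\setminus\{j\}}W_j$. By the same rule it is at most $C\sum_{l=0}^{m-1}A_lD_{m-l}N^{-m}$. We apply $\Delta_J$ to \eqref{eq:NLL} and use \eqref{eq:max} to obtain
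\begin{equation}\label{eq:Dm}
D_m(t)\le C+C\int_t^T\Big(1+D_m+\sum_{l=1}^mA_lD_{m-l+1}+\sum_{l=0}^{m-1}A_lD_{m-l}\Big)\d s .
\end{equation}

\noindent\emph{Step 3.} Suppose that $A_1\le L$ and that $D_1,\ldots,D_{m-1}$ are bounded. By \eqref{eq:chain}, the integrand in \eqref{eq:Dm} is at most a constant times $1+D_m$. Gr\"onwall's inequality bounds $D_m$, and the second claim follows by induction on $m$.
\end{proof}

\subsection{Comparison}

\begin{Lem}\label{lem:compare}
Let $u=(u^i)$ be Lipschitz in time, with $|u|\le R$ and $u(T)=v(T)$. Suppose that for all $j\ne i$, all $y$ and almost every $t$,
$$
|\Delta_{j,y}u^i|\le C_1/N,\qquad|\dot u^i+H^i[u]+\sL^i[u]u^i|\le C_1/N.
$$
Then $L_N$ is bounded by a constant that depends only on $C_1$ and the parameters.
\end{Lem}

\begin{proof}
Up to an error of at most $C_1/N$,
$$
-\frac{\d}{\d t}(v^i-u^i)=\sL^i[v](v^i-u^i)+H^i[v]-H^i[u]+(\sL^i[v]-\sL^i[u])u^i.
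$$
By \eqref{eq:max}, \eqref{eq:lip} and Gr\"onwall's inequality, $|v-u|\le C/N$. Hence $D_1\le C_1+2C$, and Lemma~\ref{lem:higher} bounds $A_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:picard}]
All iterates are bounded by $R$. The function $u=v^{(n+1)}$ solves $-\dot u^i=H^i[u]+\sL^i[v^{(n)}]u^i$, so
$$
-\frac{\d}{\d t}(u^i-v^i)=\sL^i[v^{(n)}](u^i-v^i)+H^i[u]-H^i[v]+(\sL^i[v^{(n)}]-\sL^i[v])v^i.
$$
By Lemma~\ref{lem:higher}, $D_1$ is bounded. Then \eqref{eq:max}, \eqref{eq:lip} and Gr\"onwall's inequality give $|v^{(n+1)}-v|(t)\le C\int_t^T|v^{(n)}-v|\,\d s$. Iterating this inequality proves the claim.
\end{proof}

\section{Unbiased estimators}
\label{sec:polls}

\subsection{A bootstrap expansion}

Let $E$ be a finite set and $\Phi$ a function on the probability vectors on $E$. Let $\|\Phi\|_m$ be the supremum of
$$
\big|D^l\Phi(\nu)[e_{a_1}-e_{b_1},\ldots,e_{a_l}-e_{b_l}]\big|
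$$
over $0\le l\le m$, all $\nu$, and all $a_j,b_j\in E$. By multilinearity, the same bound holds when the directions are arbitrary differences of probability vectors. The Bernstein operator is
$$
B_n\Phi(\nu):=\E\,\Phi\Big(\frac1n\sum_{j=1}^ne_{Y_j}\Big),\qquad Y_1,\ldots,Y_n\ \text{independent with law }\nu .
$$
The constants in the next two lemmas do not depend on $E$.

\begin{Lem}\label{lem:bernstein}
For $n\ge m$ we have $\|B_n\Phi\|_m\le\|\Phi\|_m$ and $\|(I-B_n)\Phi\|_m\le(m+1)^2\,n^{-1}\|\Phi\|_{m+2}$.
\end{Lem}

\begin{proof}
Fix $l\le m$ and directions $e_{a_j}-e_{b_j}$, and let $\partial$ be the corresponding derivative of order $l$. Differentiating $\nu^{\otimes n}$ produces $n(n-1)\cdots(n-l+1)$ equal terms, each an expected mixed difference of $\Phi$ with step $1/n$. Therefore
$$
\partial B_n\Phi(\nu)=\frac{n(n-1)\cdots(n-l+1)}{n^l}\ \E\,\partial\Phi\Big(\frac1n\sum_{j=1}^n\xi_j\Big).
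$$
Here the $\xi_j$ are independent, $\xi_j$ is uniform on the segment $[e_{b_j},e_{a_j}]$ for $j\le l$, and $\xi_j=e_{Y_j}$ for $j>l$. The prefactor lies in $[1-l^2/n,1]$ and is non-negative, which gives the first claim.

Now replace the $\xi_j$ by $\nu$ one at a time. For $j\le l$ this changes the expectation by at most $\|\Phi\|_{l+1}/n$. For $j>l$ we have $\E\xi_j=\nu$, so the first-order term vanishes and the change is at most $\|\Phi\|_{l+2}/n^2$. Adding these errors gives the second claim.
\end{proof}

Fix an integer $\beta\ge2$ and set $r=2\beta+1$. Given an integer $n_0$, define $n_{k+1}:=n_k^2$ and
\begin{equation}\label{eq:levels}
\Phi_0:=\Phi,\qquad\Phi_{k+1}:=(I-B_{n_k})^r\Phi_k,\qquad\Psi_k:=\sum_{l=0}^{r-1}(I-B_{n_k})^l\Phi_k .
\end{equation}
Then $B_{n_k}\Psi_k=\Phi_k-\Phi_{k+1}$, so for every $k_1$,
\begin{equation}\label{eq:telescope}
\Phi=\sum_{k<k_1}B_{n_k}\Psi_k+\Phi_{k_1}.
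\end{equation}
For $k\ge1$ put $\pi_k:=2^{-k}n_k^{-\beta}$, so that $\sum_{k\ge1}\pi_kn_k^\beta=1$.

\begin{Lem}\label{lem:levels}
For $L',\eps>0$ there is $n_0=n_0(\beta,L',\eps)$ such that $\|\Phi\|_{2r}\le L'$ implies
$$
\|\Psi_0-\Phi\|_0\le\eps,\qquad\|\Psi_k\|_0\le\eps\pi_k\quad(k\ge1),\qquad\lim_{k\to\infty}\|\Phi_k\|_0=0.
$$
\end{Lem}

\begin{proof}
Take $n_0>2^{r+1}$. By Lemma~\ref{lem:bernstein}, $\|\Phi_k\|_{2r}\le2^{rk}L'$ and $\|\Psi_0-\Phi\|_0\le2^rL'/n_0$. Applying its second estimate $r$ times gives $\|\Phi_k\|_0\le C_r2^{rk}n_{k-1}^{-r}L'$ for $k\ge1$. We also have $\|\Psi_k\|_0\le2^r\|\Phi_k\|_0$, $\pi_k=2^{-k}n_{k-1}^{1-r}$ and $n_{k-1}\ge n_0^k$. Hence
$$
\|\Psi_k\|_0/\pi_k\le2^rC_rL'\,(2^{r+1}/n_0)^k,
$$
and it suffices to take $n_0$ large.
\end{proof}

\subsection{Smooth functions of a mean}

\begin{Lem}\label{lem:factory}
Let $Q'$ be a compact box in a Euclidean space. There is an integer $m$, depending only on the dimension, with the following property. Let $\eps>0$, and let $\chi:Q'\to\R$ have $C^m$ norm at most $c$ and be evaluable in bounded time. Then there is an algorithm that first draws an integer $n_*$, then reads $n_*$ independent copies of any $Q'$-valued random vector $Z$, and returns a number in
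$$
[\min\chi-\eps,\ \max\chi+\eps]
$$
with mean $\chi(\E Z)$. The law of $n_*$ depends only on $(Q',c,\eps)$, and $\E n_*^2<\infty$. The running time is bounded by an integrable function of $n_*$ that depends only on $(Q',c,\eps)$.
\end{Lem}

\begin{proof}
Let $E$ be the set of vertices of $Q'$. Round each copy of $Z$ to a random vertex without changing its conditional mean, and let $\nu$ be the law of this vertex. Let $\Phi$ be $\chi$ evaluated at the barycenter of its argument, so that $\Phi(\nu)=\chi(\E Z)$. Apply Lemma~\ref{lem:levels} with $\beta=2\,\#E$ and $m=2r$.

Select level $k\ge1$ with probability $\pi_k$, and no level with the remaining probability. Let $\nu_0$ be the empirical measure of $n_0$ vertices and, if $k$ was selected, let $\nu_k$ be that of $n_k$ further vertices. Return
\begin{equation}\label{eq:output}
\Psi_0(\nu_0)+\Psi_k(\nu_k)/\pi_k,
\end{equation}
omitting the second term if no level was selected. The mean and the range are as claimed, by \eqref{eq:telescope} and Lemma~\ref{lem:levels}. Also $\|n_*\|_{L^2}\le n_0+1$.

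It remains to evaluate $\Psi_k$. There are $O(n_k^{\#E-1})$ empirical measures of $n_k$ points. On these, we tabulate $\Phi_k$ from \eqref{eq:telescope} and the tables of lower levels, and then $\Psi_k$ from \eqref{eq:levels}. Each multinomial weight costs $O(n_k)$ operations, so the total is $O(n_k^\beta)$. This is summable against $\pi_k$.
\end{proof}

We refer to the following special case as \emph{clipping}. Suppose that $|Z|\le B$ and that $|\E Z|\le b$ is known. Take for $\chi$ a sufficiently smooth spline that is the identity on $[-b,b]$ and is bounded by $b+\eps/2$. Lemma~\ref{lem:factory}, applied with $\eps/2$, gives an unbiased estimator of $\E Z$ that is bounded by $b+\eps$.

\subsection{Polls}

\begin{Def}
A \emph{poll} by player $i$ is a randomized algorithm with two stages. The first stage has no access to the configuration. It draws a \emph{plan}, which includes a set $S$ of players other than $i$. The second stage reads $x_i$ and $(x_j)_{j\in S}$ and returns a number, possibly using more randomness. It is a poll \emph{for} $\varphi$ if this number has mean $\varphi(\bx)$ for every $\bx$.

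The \emph{cost} of a plan is the time spent drawing it, plus the maximum over all inputs of the conditional expected time of the second stage. For $\theta\in(1,2]$ and $K,M\ge1$, a poll has \emph{type} $(B,K,M)_\theta$ if its output is bounded by $B$, if $\|\#S\|_{L^\theta}\le K$, and if its expected cost is at most $M$.
\end{Def}

We say that a family $w=(w^j)$ has polls of a given type if each $w^j$ has such a poll by player $j$. We will use the following consequence of Minkowski's inequality. If, conditionally on a random integer $n$, each of $\zeta_1,\ldots,\zeta_n$ has $L^\theta$ norm at most $K$, then
\begin{equation}\label{eq:mink}
\|\zeta_1+\cdots+\zeta_n\|_{L^\theta}\le K\|n\|_{L^\theta}.
\end{equation}

\begin{Lem}\label{lem:derived}
There is a constant $C_0\ge1$ with the following properties. The family $v(T)$ has polls of type $(3R/2,C_0,C_0)_2$. If $w$ has polls of type $(2R,K,M)_\theta$, then $H^j[w]$ and $a_{j,y}[w]/\Lambda$ have polls by player $j$ of type $(C_0,C_0K,C_0M)_\theta$. The poll for $a_{j,y}[w]/\Lambda$, which we call a \emph{coin}, takes values in $\{0,1\}$, and its plan does not depend on $y$.
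\end{Lem}

\begin{proof}
Let $l$ be uniform among the players other than $j$, so that $F(x_j,x_l)$ has mean $z^j$. Lemma~\ref{lem:factory} with $\chi=G_{x_j}$ and $\eps=R/2$ gives the first claim.

Let $V'$ and $V$ be independent runs of the poll for $w^j$ on $\bx^{j,y}$ and on $\bx$. Then $Z=(F(x_j,x_l),V'-V)$ lies in $Q$ and has mean $(z^j,\Delta_{j,y}w^j)$. We apply Lemma~\ref{lem:factory} to $Z$. The integer $n_*$, the labels $l$ and the plans of all runs are drawn in the first stage.

For $H^j[w]$, the second stage draws $y$ from $q(x_j,\cdot)$ and uses $\chi=h_{x_jy}$ and $\eps=1$. For the coin, $y$ is an input of the second stage, which uses $\chi=\partial_ph_{x_jy}/\Lambda$ and $\eps=\Lambda^{-2}$. By Assumption~\ref{asm}(iii) the result lies in $[0,1]$, and we return a Bernoulli variable with this success probability. The bounds follow from \eqref{eq:mink} and Wald's identity.
\end{proof}

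\subsection{Reducing the size of a poll}

The point of the next result is that $K_*$ does not depend on $K$ or $M$.

\begin{Prop}\label{prop:reduce}
For every $L'\ge R$ there is $K_*=K_*(L',R)$ with the following property. Given $1<\theta'<\theta\le2$ and $K,M\ge1$, there are $N_*$ and $M'$, depending only on $(L',R,\theta,\theta',K,M)$, such that the following holds for $N\ge N_*$. Let $\varphi$ be symmetric in $(x_j)_{j\ne i}$, with
$$
|\varphi|\le R,\qquad|\Delta_J\varphi|\le L'N^{-\#J}\quad\text{whenever } i\notin J,\ \#J\le10.
$$
Then any poll by player $i$ for $\varphi$ of type $(2R,K,M)_\theta$ can be converted into one of type $(3R/2,K_*,M')_{\theta'}$.
\end{Prop}

\begin{proof}
Set $\eps=R/12$ and $\mu=\mu^i(\bx)$. We suppress the dependence on $x_i$; none of the plans below depends on it.
\vspace{5pt}

\noindent\emph{Step 1.} For $\nu\in\Sigma$, let $\Phi(\nu)$ be the mean of $\varphi$ when the $N$ other players have independent states with law $\nu$. A derivative of $\Phi$ of order $l$ is $N(N-1)\cdots(N-l+1)$ times an average of differences $\Delta_J\varphi$ with $\#J=l$. Hence $\|\Phi\|_0\le R$ and $\|\Phi\|_{10}\le L'$. We apply Lemma~\ref{lem:levels} with $E=\cX$, $\beta=2$ and $r=5$, which fixes $n_0=n_0(L',R)$. For an integer $k_1\ge1$ to be chosen in Step 4,
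\begin{equation}\label{eq:three}
\varphi(\bx)=\sum_{k<k_1}B_{n_k}\Psi_k(\mu)\ +\ \Phi_{k_1}(\mu)\ +\ \big(\varphi(\bx)-\Phi(\mu)\big).
\end{equation}
We construct a poll for each of the three terms.

Let $\omega$ be the plan of the given poll and $\kappa$ the size of its set. Let $P_\omega(y_1,\ldots,y_\kappa)$ be the conditional mean of its output when the inspected players have the states $y_1,\ldots,y_\kappa$. For a function $P$ on $\cX^\kappa$, write $\langle P\rangle(\nu)=\int P\,\d\nu^{\otimes\kappa}$. Since the plan does not depend on the configuration, $\Phi=\E\langle P_\omega\rangle$. By the symmetry of $\varphi$, the value $\varphi(\bx)$ is the mean of $P_\omega$ at the states of $\kappa$ opponents drawn uniformly without replacement.
\vspace{5pt}

\noindent\emph{Step 2.} For the first term we use \eqref{eq:output}, with the levels restricted to $1\le k<k_1$. The measures $\nu_0$ and $\nu_k$ are formed from the states of opponents drawn uniformly with replacement. The number of inspected players has $L^2$ norm at most $n_0+1$.

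We cannot compute $\Psi_k(\nu_k)$, but we can estimate it without inspecting anyone else. Indeed, $\Psi_k$ is a signed sum of at most $32^{k+1}$ terms $B_{m_1}\cdots B_{m_l}\Phi$, with all $m_j\le n_k$. To estimate such a term at $\nu_k$, resample successively $m_1,\ldots,m_l$ points, and run the given poll on independent states drawn from the last sample. This gives an unbiased estimator of $\Psi_k(\nu_k)$ bounded by $2R\cdot32^{k+1}$.

We know that $|\Psi_0|\le R+\eps$ and $|\Psi_k/\pi_k|\le\eps$. Clipping therefore gives unbiased estimators of the two terms of \eqref{eq:output}, bounded by $R+2\eps$ and $2\eps$. All of this is done in the second stage. Only finitely many levels occur, so the expected cost is bounded in terms of $k_1$, $n_0$, $R$ and $M$.
\vspace{5pt}

\noindent\emph{Step 3.} The other two terms have polls that are usually trivial. Draw $\kappa$ independent uniform labels from $\{1,\ldots,n\}$, and let $\sigma(l)$ be the first index that has the same label as $l$. Set $(\sigma P)(y_1,\ldots,y_\kappa):=P(y_{\sigma(1)},\ldots,y_{\sigma(\kappa)})$. Then
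$$
(I-B_n)\langle P\rangle=\E\langle(I-\sigma)P\rangle,\qquad\P(\sigma\ne\mathrm{id})\le\min\{1,\kappa^2/n\}.
$$
Given $\omega$, draw independent maps $\sigma_1,\ldots,\sigma_{5k_1}$, five for each of $n=n_0,\ldots,n_{k_1-1}$ in this order. By \eqref{eq:levels},
$$
\Phi_{k_1}=\E\big\langle(I-\sigma_{5k_1})\cdots(I-\sigma_1)P_\omega\big\rangle .
$$
The function inside the brackets is a signed sum of $32^{k_1}$ values of $P_\omega$, all formed from the same $\kappa$ states. It vanishes outside the event $\cE=\{\sigma_{5k_1}\ne\mathrm{id}\}$. On $\cE$, we draw $\kappa$ opponents with replacement and run the given second stage once for each term. This is a poll for $\Phi_{k_1}(\mu)$ with bound $B=2R\cdot32^{k_1}$.

For $\varphi(\bx)-\Phi(\mu)$, draw $\omega$ and then $\kappa$ opponents with replacement, and let $\cE$ be the event that some opponent is drawn twice. On $\cE$, draw also $\kappa$ opponents without replacement, and return the output of the given second stage on this second sample minus its output on the first. Conditionally on $\omega$ and the complement of $\cE$, the first sample is itself uniform without replacement. The mean is therefore $\varphi(\bx)-\Phi(\mu)$, and the bound is $B=4R$.

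Both polls inspect nobody and return $0$ outside an event $\cE$ determined by the plan. On $\cE$ they inspect at most $2\kappa$ players, and $\kappa\ge2$. Moreover,
$$
\P(\cE\mid\omega)\le\min\{1,\kappa^2/n\}\le(\kappa^2/n)^{(\theta-\theta')/2},
$$
where $n=n_{k_1-1}$ for the first poll and $n=N$ for the second.
\vspace{5pt}

\noindent\emph{Step 4.} We now exchange the small probability of $\cE$ for a small output. With $b=B/\eps$,
$$
b\,\P(\cE)\le b\,\E\big[(2\kappa)^{\theta'}1_\cE\big]\le4bK^\theta n^{-(\theta-\theta')/2}.
$$
In the first poll, $b$ grows exponentially in $k_1$ and $n$ grows doubly exponentially. We may thus fix $k_1$ so that the right-hand side is at most $1/2$. In the second poll $b=48$, and the same bound holds for $N\ge N_*$.

Let $\cE'$ be the union of $\cE$ with an independent event of probability $1/(4b)$, drawn as part of the plan. Then $b\,\P(\cE')\in[1/4,3/4]$. Clipping independent copies of $b1_{\cE'}-1/2$ gives an unbiased estimator of $b\,\P(\cE')$ with values in $[0,1]$, and hence a Bernoulli variable with this mean. This uses only plans, so it can be done in the first stage.

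If this variable is $0$, inspect nobody and return $0$. If it is $1$, draw fresh plans until one lies in $\cE'$, use that plan, and divide its output by $b$. The mean is unchanged, and the output is now bounded by $\eps$. The new set satisfies
$$
\E(\#S)^{\theta'}\le b\,\E\big[(2\kappa)^{\theta'}1_\cE\big]\le1.
$$
Since $\P(\cE')\ge1/(4b)$, Wald's identity bounds the expected cost in terms of $k_1$, $R$, $K$ and $M$.

The sum of the three polls is a poll for $\varphi$, by \eqref{eq:three}. It is bounded by $R+6\eps=3R/2$, and $\|\#S\|_{L^{\theta'}}\le n_0+3=:K_*$.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

\subsection{Picard iteration on a short interval}

Let $\bX$ be the chain started from $\bx$ at time $t$ in which player $i$ is frozen and the others use the equilibrium controls. For $t\le t_1$, equation \eqref{eq:NLL} gives
$$
v^i(t,\bx)=\E\Big[v^i(t_1,\bX_{t_1})+\int_t^{t_1}H^i[v(s)](\bX_s)\,\d s\Big].
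$$
Suppose that $v(t_1)$ has polls, which we call \emph{terminal}. Algorithm~\ref{alg} samples the right-hand side for $t_1-\delta\le t\le t_1$, and it simulates only the players that turn out to matter. It is recursive: the coins and the poll for $H^i$ are built by Lemma~\ref{lem:derived} from the algorithm itself.

\begin{algorithm}[H]
\caption{The poll $V(t,i)$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{First stage}
\State Draw the plan of the terminal poll of player $i$, and let $S$ be its set.
\State With probability $\sqrt\delta$, draw $\tau$ uniformly from $[t,t_1]$, draw the plan of the poll for $H^i$ built from $V(\tau,i)$, and add its set to $S$.
\While{some $j\in S$ has no clock}
\State Give $j$ a Poisson clock of rate $\Lambda$ on $[t,t_1]$.
\State For each ring $s$, draw the plan of the coin built from $V(s,j)$, and add its set, without $i$, to $S$.
\EndWhile
\Statex \textbf{Second stage}
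\State Set $X_j=x_j$ for $j\in S\cup\{i\}$.
\For{each ring $(s,j)$, in chronological order}
\State Draw $y$ from $q(X_j,\cdot)$ and evaluate the coin at $y$ and the current states. If it is $1$, set $X_j=y$.
\EndFor
\State \textbf{Return} the terminal poll evaluated at $\bX_{t_1}$, plus, if $\tau$ was drawn, $(t_1-t)/\sqrt\delta$ times the poll for $H^i$ evaluated at $\bX_\tau$.
\end{algorithmic}
\end{algorithm}

For $K\ge1$, fix $\delta=\delta(K)>0$ such that
\begin{equation}\label{eq:delta}
8C_0K\big(\delta^{1/4}+\sqrt{2\Lambda\delta}\big)\le1.
\end{equation}

\begin{Prop}\label{prop:step}
Suppose that $v(t_1)$ has polls of type $(3R/2,K,M)_\theta$. Then for $\max\{0,t_1-\delta(K)\}\le t\le t_1$, Algorithm~\ref{alg} terminates almost surely and is a poll for $v^i(t)$ of type $(2R,4K,M')_\theta$. Here $M'$ depends only on $K$, $M$, $\theta$ and the parameters.
\end{Prop}

\begin{proof}
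Let $V_0$ inspect nobody and return $0$. Let $V_{n+1}$ be Algorithm~\ref{alg} with $V_n$ in place of the recursive calls.
\vspace{5pt}

\noindent\emph{Step 1.} We show by induction that $V_n$ has type $(2R,4K,M_n)_\theta$, uniformly in $(t,i)$, with $M_n$ bounded in $n$. Suppose that $V_n$ has this type. The polls built from it have type $(C_0,4C_0K,C_0M_n)_\theta$. By \eqref{eq:delta}, the output of $V_{n+1}$ is bounded by $3R/2+C_0\sqrt\delta\le2R$.

Let $S_0$ be the set obtained in the first two lines, and let $S_{l+1}$ consist of the new players added by the rings of the players in $S_l$. Since $\theta\le2$,
$$
\|\#S_0\|_{L^\theta}\le K+4C_0K\delta^{1/4}\le2K.
$$
The clock and the plans of a new player are independent of everything drawn before. Its number of rings has $L^2$ norm at most $\sqrt{2\Lambda\delta}$. Two applications of \eqref{eq:mink} give
$$
\|\#S_{l+1}\|_{L^\theta}\le4C_0K\sqrt{2\Lambda\delta}\ \|\#S_l\|_{L^\theta}\le\tfrac12\|\#S_l\|_{L^\theta}.
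$$
Hence $\|\#S\|_{L^\theta}\le4K$.

In the same way, the total number of rings has $L^\theta$ norm at most $4K$ and mean at most $4K\Lambda\delta$. As $\theta>1$, sorting the rings and handling the sets take expected time at most some $C(K,\theta)$. By Wald's identity and \eqref{eq:delta}, the expected cost of $V_{n+1}$ is at most
$$
M+C(K,\theta)+C_0\big(\sqrt\delta+4K\Lambda\delta\big)M_n\le M+C(K,\theta)+\tfrac12M_n .
$$
We may therefore take $M_n\le M':=2M+2C(K,\theta)$ for all $n$.
\vspace{5pt}

\noindent\emph{Step 2.} Let $v_n^i(t,\bx)$ be the mean of $V_n(t,i)$. To identify $v_{n+1}$, give clocks and coins to all players $j\ne i$, whether or not they belong to $S$. This defines a Markov chain with generator $\sL^i[v_n(s)]$, independent of the terminal poll, of $\tau$ and of the poll for $H^i$. The coins of the players in $S$ read only players in $S\cup\{i\}$, so the algorithm computes these coordinates of the chain correctly. By induction the $v_n$ are continuous in time, and the Feynman-Kac formula gives
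$$
-\dot v^i_{n+1}=H^i[v_n]+\sL^i[v_n]v^i_{n+1},\qquad v_{n+1}(t_1)=v(t_1).
$$
Subtract \eqref{eq:NLL}, as in the proof of Proposition~\ref{prop:picard}. From \eqref{eq:max}, \eqref{eq:lip} and $|v|\le R$ we get
$$
|v_{n+1}-v|(t)\le CN\int_t^{t_1}|v_n-v|\,\d s .
$$
Thus $|v_n-v|\le3R\,(CN\delta)^n/n!\to0$. The dependence on $N$ is harmless here, since only the limit is used.
\vspace{5pt}

\noindent\emph{Step 3.} Run $V$ and $V_n$ with the same random numbers. They coincide unless the recursion reaches depth $n$. On that event the plan of $V_n$ has cost at least $n$, so the event has probability at most $M'/n$. Hence $V$ terminates almost surely, and it agrees with $V_n$ for all large $n$. Its mean is $\lim v_n=v$ by bounded convergence, and its type follows from Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Step 1. Large $N$.} By Lemma~\ref{lem:higher}, there is $L'\ge R$ that bounds $D_1,\ldots,D_{10}$ on $[0,T]$. Every $v^i(t)$ then satisfies the hypotheses on $\varphi$ in Proposition~\ref{prop:reduce}. Set
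$$
K=\max\{C_0,K_*(L',R)\},\qquad t_l=\max\{0,T-l\delta(K)\},\qquad\theta_l=1+2^{-l}.
$$
By Lemma~\ref{lem:derived}, $v(t_0)$ has polls of type $(3R/2,K,C_0)_{\theta_0}$. Suppose that $v(t_l)$ has polls of type $(3R/2,K,M_l)_{\theta_l}$. Proposition~\ref{prop:step} gives polls of type $(2R,4K,M_l')_{\theta_l}$ for $v(t)$, for all $t\in[t_{l+1},t_l]$. If $N$ exceeds a threshold $N_l$, Proposition~\ref{prop:reduce} converts those for $v(t_{l+1})$ into polls of type $(3R/2,K,M_{l+1})_{\theta_{l+1}}$.

The size bound $K$, and with it the step length, is the same in every round. We reach time $0$ after $\lceil T/\delta(K)\rceil$ rounds. Let $\bar N$ be the largest of the thresholds. Both $\bar N$ and the costs depend only on the parameters and $L$. This proves (i) for $N\ge\bar N$.
\vspace{5pt}

\noindent\emph{Step 2. Small $N$.} If $N<\bar N$, every poll has $\#S\le\bar N$. We argue as above with $K=\max\{C_0,\bar N\}$ and $\theta=2$. In place of Proposition~\ref{prop:reduce}, we use clipping to bring the bound $2R$ back to $3R/2$. This proves (i) for all $N$.
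\vspace{5pt}

\noindent\emph{Step 3. Decisions and paths.} Part (ii) follows from these polls and Lemma~\ref{lem:derived}. For (iii), run a Poisson clock of rate $(N+1)\Lambda$. At each ring choose a uniform player $j$, draw $y$ from $q(x_j,\cdot)$, and move $j$ to $y$ if an independent run of (ii) returns $1$. This chain has the equilibrium jump rates, and the expected number of rings is $(N+1)\Lambda T$.
\vspace{5pt}

\noindent\emph{Step 4. The converse.} Apply the given algorithm after a uniform random relabelling of the players other than $j$. By symmetry, its mean is unchanged. Let $\kappa$ be the number of these players that it reads on input $\bx$. Each newly read player is uniform among those not yet read. The probability that a given player $l\ne j$ is read is therefore at most
$$
\sum_{1\le n\le N/2}\frac{\P(\kappa\ge n)}{N-n+1}+\P(\kappa>N/2)\le\frac{4M}{N}.
$$
If $l$ is not read, the runs on $\bx$ and $\bx^{l,y'}$ coincide. Hence $|\Delta_{l,y'}\alpha_{j,y}|\le4\Lambda M/N$.
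\qed

\section{Bounds on the influence}
\label{sec:influence}

\subsection{Proof of Theorem~\ref{thm:monotone}}

For $m=1$, the estimates \eqref{eq:chain} and \eqref{eq:Dm} give $D_1(t)\le C+C\int_t^T(1+D_1)^2\,\d s$, with $C$ independent of $T$. This bounds $D_1$, and hence $L_N$, when $T$ is small. This proves the result in case (b).

In case (a), we construct a function to which Lemma~\ref{lem:compare} applies. For $u\in\R^d$ with $|u|\le R$, let $H_x(u)=\sum_yq(x,y)h^0_{xy}(u_y-u_x)$. Its Jacobian $\Gamma(u)$ is the rate matrix with off-diagonal entries $q(x,y)a_{xy}(u)$, where $a_{xy}(u)=(h^0_{xy})'(u_y-u_x)$. The mean-field game system on $[t_0,T]$ is
\begin{equation}\label{eq:MFG}
-\dot u=H(u)+f(\cdot,\rho),\qquad u(T)=g(\cdot,\rho(T)),\qquad\dot\rho=\rho\,\Gamma(u),\qquad\rho(t_0)=\mu .
\end{equation}
It has a solution with $|u|\le R$ and $\rho\in\Sigma$, by the maximum principle and Schauder's theorem. We measure $u$ in $|\cdot|$ and $\rho$ in $|\cdot|_1$. In these norms, all nonlinearities in \eqref{eq:MFG} have first and second derivatives bounded independently of $d$.
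\vspace{5pt}

\noindent\emph{Step 1. Stability.} Let $(\tilde u,\tilde\rho)$, with $|\tilde u|\le R$ and $\tilde\rho\in\Sigma$, satisfy the four relations in \eqref{eq:MFG} up to errors of size $\eps$. Set $\bar u=\tilde u-u$, $\bar\rho=\tilde\rho-\rho$ and $\eta=\sup_t|\bar\rho|_1$. We claim that
\begin{equation}\label{eq:stable}
\sup_t|\bar u|+\eta\le C\eps .
\end{equation}
Gr\"onwall's inequality gives $|\bar u|\le C(\eta+\eps)$. Define
$$
\cI:=\int_{t_0}^T\sum_{x,y}\rho_x\,q(x,y)\,\big(a_{xy}(\tilde u)-a_{xy}(u)\big)^2\d t .
$$
Up to an error $\eps$, the derivative of $\bar\rho$ is $\bar\rho\,\Gamma(\tilde u)+\rho\,(\Gamma(\tilde u)-\Gamma(u))$. Markov evolutions are contractions in $|\cdot|_1$, so the Cauchy-Schwarz inequality yields $\eta\le C(\sqrt\cI+\eps)$.

Next, up to an error $C\eps(\eta+\eps)$,
$$
-\frac{\d}{\d t}(\bar\rho\cdot\bar u)=\tilde\rho\cdot\big[H(\tilde u)-H(u)-\Gamma(\tilde u)\bar u\big]+\rho\cdot\big[H(u)+\Gamma(u)\bar u-H(\tilde u)\big]+\bar\rho\cdot\big[f(\cdot,\tilde\rho)-f(\cdot,\rho)\big].
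$$
The first term is non-negative by concavity, and the third by monotonicity. For the second, note that $-c_2\le h''\le0$ implies
$$
h(p)+h'(p)(\tilde p-p)-h(\tilde p)=\int_p^{\tilde p}\big(h'(p)-h'(s)\big)\d s\ge\frac{(h'(p)-h'(\tilde p))^2}{2c_2}.
$$
We integrate in time and use the monotonicity of $g$ to find $\cI\le C\eps(\eta+\eps)$. Therefore $\eta^2\le C\eps(\eta+\eps)$, which gives \eqref{eq:stable}.

In particular, \eqref{eq:MFG} has a unique solution, and $U(t_0,x,\mu):=u_x(t_0)$ is $C$-Lipschitz in $\mu$. By uniqueness, $U(t,\cdot,\rho(t))=u(t)$ for $t\ge t_0$. It follows that $U$ is also Lipschitz in time.
\vspace{5pt}

\noindent\emph{Step 2. A second-order estimate.} Let $\nu$ be a random element of $\Sigma$ with finitely many values. We claim that
\begin{equation}\label{eq:jensen}
|\E U(t_0,\cdot,\nu)-U(t_0,\cdot,\E\nu)|\le C\,\E|\nu-\E\nu|_1^2 .
\end{equation}
Let $(u^\nu,\rho^\nu)$ solve \eqref{eq:MFG} from $\nu$, and let $(\tilde u,\tilde\rho)$ be its expectation. By Step 1, the mean square distance between the two is at most $C\,\E|\nu-\E\nu|_1^2$. Expand each nonlinearity around $(\tilde u,\tilde\rho)$ and take expectations. The linear terms vanish, so $(\tilde u,\tilde\rho)$ solves the system started from $\E\nu$ up to errors $C\,\E|\nu-\E\nu|_1^2$. Now \eqref{eq:stable} gives \eqref{eq:jensen}.
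\vspace{5pt}

\noindent\emph{Step 3. Consistency.} Set $U^i(t,\bx)=U(t,x_i,\mu^i(\bx))$. By Step 1, $|\Delta_{j,y}U^i|\le C/N$ for $j\ne i$. Fix $(t,i,\bx)$, and let $(u,\rho)$ solve \eqref{eq:MFG} from $(t,\mu^i)$.

Move the players $j\ne i$ independently with rates $\Gamma(u(\cdot))$, and let $\nu$ be their empirical measure at time $t+s$. Then $\E\nu=\rho(t+s)$. The number of jumps is dominated by a Poisson variable of mean $N\Lambda s$, so $\E|\nu-\E\nu|_1^2\le C(s/N+s^2)$. By \eqref{eq:jensen}, as $s\downarrow0$,
$$
\E U(t+s,x_i,\nu)=u_{x_i}(t+s)+O(s/N)+o(s)=U^i(t,\bx)-sH^i[U(t)](\bx)+O(s/N)+o(s).
$$
Expanding in the jumps instead, we get
$$
\E U(t+s,x_i,\nu)=U^i(t+s,\bx)+s\sum_{j\ne i}\sum_yq(x_j,y)\,a_{x_jy}(u(t))\,\Delta_{j,y}U^i(t,\bx)+o(s).
$$
Since $|\mu^j-\mu^i|_1\le2/N$, we have $a_{x_jy}(u(t))=a_{j,y}[U(t)](\bx)+O(1/N)$. Comparing the two expansions gives
$$
|\dot U^i+H^i[U]+\sL^i[U]U^i|\le C/N
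$$
for almost every $t$. Lemma~\ref{lem:compare} completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:master}}

Constants in this subsection may depend on the game. The equivalence of (b) and (c) is contained in Theorem~\ref{thm:main}.

Assume (a). The maximum principle gives $|U|\le R$. By Taylor's formula,
$$
N\Delta_{j,y}\big[U(t,x_i,\mu^i)\big]=DU(t,x_i,\mu^i)[e_y-e_{x_j}]+O(1/N),\qquad j\ne i.
$$
As $|\mu^j-\mu^i|_1\le2/N$, the functions $u^i=U(t,x_i,\mu^i)$ satisfy the hypotheses of Lemma~\ref{lem:compare}. This gives (b).

Assume (b), and set $U^N(t,x,\nu):=\E\,v^0(t,x,Y_1,\ldots,Y_N)$, where the $Y_j$ are independent with law $\nu$. By Lemma~\ref{lem:higher} and Step 1 of the proof of Proposition~\ref{prop:reduce}, $\|U^N(t,x,\cdot)\|_3\le C$. Since $D_1$ is bounded, \eqref{eq:NLL} gives $|\partial_tU^N|\le C$. By the Arzel\`a-Ascoli theorem, a subsequence converges in $C([0,T];C^2(\Sigma))$, for each $x$, to some $U$.

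The function $v^0$ is symmetric in the opponents and changes by at most $C/N$ when one of them moves. Since $D_2$ is bounded, the same is true of $N\Delta_{j,y}v^0$ with respect to the opponents other than $j$. The empirical measure of $N$ independent draws from $\mu^0(\bx)$ is at mean $\ell^1$ distance at most $\sqrt{d/N}$ from $\mu^0(\bx)$. Consequently,
$$
v^0(t,\bx)-U^N(t,x_0,\mu^0)\to0,\qquad N\Delta_{j,y}v^0(t,\bx)-DU^N(t,x_0,\mu^0)[e_y-e_{x_j}]\to0,
$$
uniformly in all arguments with $j\ne0$. Passing to the limit in the time-integrated form of \eqref{eq:NLL}, we find that $U$ satisfies the time-integrated form of \eqref{eq:master}. The integrand is continuous, so $U$ is a classical solution.
\qed

\section{Examples}
\label{sec:examples}

\subsection{Logit games with heterogeneous players}

Let $d_0=1$, $G=0$, $\gamma>0$ and $|b_{xy}|\le1$. Take
$$
\ell_{xy}(z,a)=a\log a+(1-a)\log(1-a)+b_{xy}a+\gamma z,\qquad a\in[0,1],
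$$
and $\ell_{xy}=+\infty$ for $a>1$. Then $h_{xy}(z,p)=-\log(1+e^{-p-b_{xy}})+\gamma z$. A player receives opportunities to move and accepts them with logit probabilities, as in the continuous-time discrete choice games of~\cite{ABBE}. Assumption~\ref{asm} holds with parameters that depend only on $\gamma$ and $T$. The game is separable and monotone whenever the matrix $F$ is positive semidefinite.

Because the constants do not depend on $d$, the players may all be different. Take $\cX=\{0,\ldots,N\}\times\{1,\ldots,n\}$, let $q$ preserve the first coordinate, and start player $j$ in $\{j\}\times\{1,\ldots,n\}$. Set $F(x,x')=\xi_x\cdot\xi_{x'}$ for arbitrary vectors $\xi_x$ of Euclidean length at most one. Each player then has its own dynamics, switching costs and interactions, and there are $n^{N+1}$ configurations that symmetry does not identify. By Theorems~\ref{thm:main} and~\ref{thm:monotone}, an exact equilibrium path can be sampled in expected time $C(\gamma,T)\,N$, for every $\gamma$ and $T$.

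\subsection{A cyber-security model}

An uncontrolled transition with a positive rate that depends on the population is obtained by making $\ell_{xy}(z,a)$ finite only at $a=\lambda_{xy}(z)$. Then $h_{xy}$ is affine in $p$, with slope $\lambda_{xy}(z)$. Consider the four-state model of~\cite{KB} in the form used in~\cite{HLSY}, with the quadratic adjustment cost replaced by the logit cost above. Take as averages the two fractions of infected computers, rescaled to $[-1,1]$. The infection and recovery rates are then positive and affine on $[-1,1]^2$, so Assumption~\ref{asm} holds.

This game is not separable. By Theorem~\ref{thm:master}, its equilibrium can be played exactly in expected time bounded in $N$ on precisely those horizons for which its master equation has a classical solution. By Theorem~\ref{thm:monotone}, these include all sufficiently short horizons.

\end{document}
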